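# Twice Regularized Markov Decision Processes without Monotonicity: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twice regularized Markov decision processes (R² MDPs) replace robust optimization by a penalty on the norm of the value function. Their optimality theory requires monotone Bellman operators, and the assumption ensuring this forces a zero radius at every state with an impossible transition. Yet the R² return is well defined as soon as the operators contract. In this work, we ask how hard it is to maximize that return. For Euclidean balls of radius at most $\alpha$, discount factor $\gamma$ and a uniform start among $n$ states, the answer is governed by $\theta=\gamma\alpha n/(1-\gamma)$. If $\theta\le1$, greedy policies are optimal, and the robust and regularized returns coincide for every nominal kernel. If $\theta$ may reach any constant above $1$, the problem is NP-hard. We then show that some optimal policy is non-greedy in fewer than $\theta^2$ states. This gives an approximation scheme with exponent $\lceil\theta^2\rceil-1$, whose order is optimal under the exponential time hypothesis. Finally, the loss of greedy policies is quadratic in the radius, and at fixed discount no polynomial-time method improves this guarantee by more than a constant factor unless P = NP.

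**Keywords:** robust Markov decision processes, regularization, signed occupancy measures, computational complexity

## 1 Introduction

Robust MDPs protect a policy against model errors by evaluating it under the worst model of an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). The price is an inner optimization at each Bellman update. Derman et al. (2021, 2023) remove it by taking a full norm ball around a nominal kernel $P_0$. The update then becomes a nominal one with a policy and value regularizer. The resulting R² operators are cheap to evaluate, and the regularizer does not depend on $P_0$, which suits model-free learning.

A full ball, however, contains kernels with negative entries. To recover dynamic programming, Derman et al. (2023, Asm. 1) bound the radius at state $s$ twice. The first bound gives contraction. The second gives monotonicity, and equals the minimum of $\mathbf u^\top P_0(\cdot|s,\cdot)\mathbf v$ over nonnegative unit vectors. Such vectors have $\ell_1$-norm at least $1$, with equality at basis vectors, so this minimum is $\min_{a,s'}P_0(s'|s,a)$. It vanishes whenever one transition from $s$ is impossible, as in a grid world.

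Without the second bound, every policy still has an R² value. Its return remains a lower bound on the performance under each stochastic model in the ball, and R² value iteration still converges. What is lost is the proof that it converges to the best policy. We therefore ask: *how hard is it to maximize the R² return when the operators contract but are not monotone?*

Let $\theta=\gamma\alpha n/(1-\gamma)$ and take a uniform initial distribution. Contraction holds for $\theta<\sqrt n$, whereas the complexity changes at $\theta=1$. Our contributions are the following: (i) We find the exact radius up to which greedy policies are optimal, and robustness equals regularization, for all nominal kernels. (ii) We prove that maximizing the R² return is NP-hard at any constant factor above that radius. (iii) We give an approximation scheme with exponent below $\theta^2$ and a conditional lower bound of the same order. (iv) We bound the loss of greedy policies and show that the order of this bound cannot be improved in polynomial time. Table 1 collects these results.

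| Radius | Guarantee | Lower bound |
|---|---|---|
| $\theta\le1$ | Greedy policies are optimal | Fails for $\theta>\sqrt{n/(n-1)}$ |
| $\theta\le\theta_0$, any fixed $\theta_0>1$ | Time polynomial in $1/\epsilon$ | Exact problem is NP-hard |
| $\theta^2\le k+1$ | $(1+O(n/\epsilon))^k$ runs of value iteration | No exponent $o(k)$ under ETH |
| $\theta\le\rho_0\sqrt n$, $\rho_0\le1/2$ | Greedy policies lose $O(\rho_0^2)$ | NP-hard within $\Omega(\rho_0^2)$ |

*Table 1: Maximizing the R² return to accuracy $\epsilon$, for fixed $\gamma$ and bounded rewards.*

## 2 Preliminaries

We first fix notations, then describe the uncertainty sets, and finally recall the R² operators.

### 2.1 Notations

The state space $\mathcal S$ has $n\ge2$ elements. Action sets are finite and may depend on the state. Policies are stationary and possibly stochastic. The initial distribution $\mu_0$ is positive and $\gamma\in(0,1)$. We write $\|\cdot\|$ for the $\ell_2$-norm, $\mathbb 1_N$ for the indicator of $N\subseteq\mathcal S$, $\mathbb 1:=\mathbb 1_{\mathcal S}$ and $e_s:=\mathbb 1_{\{s\}}$. A model $(P,r)$ and a policy $\pi$ induce a reward vector $r^\pi$ and a matrix $P^\pi$ whose row $s$ is $P^\pi(\cdot|s)$.

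### 2.2 Robust MDPs with ball uncertainty

Let $\mathcal U=(P_0+\mathcal P)\times(r_0+\mathcal R)$, where $\mathcal P$ and $\mathcal R$ are products of Euclidean balls. There is one ball per state ($s$-rectangular case) or per state-action pair ($(s,a)$-rectangular case). Transition perturbations are either unconstrained, as in Derman et al. (2023), or sum to zero for each action, as in Kumar et al. (2022). Accordingly, we set
$$\kappa(v):=\|v\|\qquad\text{or}\qquad\kappa(v):=\min_{z\in\mathbb R}\|v-z\mathbb 1\|.$$
Thus $\kappa$ is the support function of a set $\mathcal B$, which is the unit ball or its zero-sum section. All our results hold for both choices.

Given transition radii $\alpha_s^P$ or $\alpha^P_{s,a}$, let $b^\pi(s):=\alpha^P_s\|\pi_s\|$ or $b^\pi(s):=\sum_a\pi_s(a)\alpha^P_{s,a}$, respectively. As $P$ ranges over $P_0+\mathcal P$, the matrix $P^\pi$ ranges over
$$\mathcal Q^\pi:=\{Q:\ Q(\cdot|s)=P_0^\pi(\cdot|s)-b^\pi(s)g_s\ \text{ with } g_s\in\mathcal B\text{ for all }s\}.$$
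We denote the largest transition radius by $\alpha>0$ and define
$$c:=\frac{\gamma\alpha}{1-\gamma},\qquad\rho:=c\sqrt n,\qquad\theta:=cn.$$
Throughout, we keep only the contraction part of the assumption of Derman et al. (2023).

**Assumption 1 (Contraction).** $\rho<1$.

Set $\bar\gamma:=\gamma+(1-\gamma)\rho<1$ and $H:=1/(1-\bar\gamma)$. For $Q\in\mathcal Q^\pi$, each row of $\gamma Q$ has $\ell_1$-norm at most $\bar\gamma$. Hence the value $v^\pi_{(P,r)}:=(I-\gamma P^\pi)^{-1}r^\pi$ exists for all $(P,r)\in\mathcal U$, and so does the *robust return*
$$J_{\mathcal U}(\pi):=\min_{(P,r)\in\mathcal U}\langle\mu_0,v^\pi_{(P,r)}\rangle.$$

### 2.3 R² MDPs

Let $\underline r^\pi(s):=\min_{r\in r_0+\mathcal R}r^\pi(s)$ be the policy-regularized reward, and let $R$ bound $\|\underline r^\pi\|_\infty$ for all $\pi$. The R² Bellman operators are
$$T^\pi v:=\underline r^\pi+\gamma P_0^\pi v-\gamma\kappa(v)b^\pi,\qquad T^*v:=\max_\pi T^\pi v.$$
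Both are $\bar\gamma$-contractions in the supremum norm, with fixed points $v^\pi$ and $v^*$. The entry $[T^\pi v](s)$ is a continuous concave function of $\pi_s$. A *greedy policy* $\pi^{\mathrm g}$ satisfies $T^{\pi^{\mathrm g}}v^*=v^*$, so its value is $v^*$.

Our objective is the *R² return* $J(\pi):=\langle\mu_0,v^\pi\rangle$, with maximum $J^{\max}:=\max_\pi J(\pi)$. We also consider the convex program of Derman et al. (2023):
$$J_{\mathrm{CO}}(\pi):=\sup\{\langle\mu_0,v\rangle:\ v\le T^\pi v\}.$$

## 3 Below the critical radius

This section shows that occupancy measures can stay nonnegative although the kernels do not. We then determine the radius up to which this always happens.

### 3.1 Signed occupancy measures

The *occupancy measure* of $Q\in\mathcal Q^\pi$ is $d_Q:=(I-\gamma Q^\top)^{-1}\mu_0$. It may have negative entries. The following proposition adapts weak duality and the performance difference lemma (Kakade and Langford, 2002) to this setting (see proof in Appx. A.1).

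**Proposition 1.** *Let $\pi$ be a policy.*

*(i) $J_{\mathcal U}(\pi)\le J(\pi)\le J_{\mathrm{CO}}(\pi)$. Moreover, $J_{\mathrm{CO}}(\pi)\le\langle\mu_0,v^\pi_{(P,r)}\rangle$ for each $(P,r)\in\mathcal U$ with $d_{P^\pi}\ge0$.*

*(ii) For every $u\in\mathbb R^{\mathcal S}$, there is a subgradient $g$ of $\kappa$ at a point of the segment $[u,v^\pi]$ such that $Q:=P_0^\pi-b^\pi g^\top$ satisfies*
$$J(\pi)-\langle\mu_0,u\rangle=\langle d_Q,T^\pi u-u\rangle.$$

Stochastic kernels have nonnegative occupancy measures, so by (i), $J(\pi)$ is a performance guarantee under every stochastic model of $\mathcal U$. By (ii), deviating from a greedy policy can only pay off through negative occupancy. The next result limits its extent, independently of $P_0$ (see proof in Appx. A.2).

**Proposition 2.** *Define the critical radius*
$$c_*:=\min_{s\in\mathcal S}\frac{\mu_0(s)}{\kappa(e_s-\mu_0(s)\mathbb 1)}.$$
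*Let $d=d_Q$ for some $\pi$ and $Q\in\mathcal Q^\pi$, and let $N:=\{s:d(s)\le0\}$.*

*(i) If $c\le c_*$, then $d\ge0$.*

*(ii) If $\mu_0$ is uniform, then $|N|<\theta^2$. If also $\rho\le1/2$, then $(1-\gamma)\sum_{s\in N}|d(s)|\le\rho^2/2$.*

### 3.2 Robust and R² returns: an equivalence for every kernel

We can now dispense with monotonicity. The proof is in Appx. A.3.

**Theorem 1 (Critical radius).** *If $c\le c_*$, then for every nominal model, $J_{\mathcal U}=J=J_{\mathrm{CO}}$ and every greedy policy maximizes this common return. If $c>c_*$, there is an $(s,a)$-rectangular instance with deterministic $P_0$ and common radius $\alpha$ for which $J(\pi^{\mathrm g})<J^{\max}$ and $J(\pi^{\mathrm g})<J_{\mathrm{CO}}(\pi^{\mathrm g})$.*

For uniform $\mu_0$, the condition $c\le c_*$ reads $\theta\le\sqrt{n/(n-1)}$. The maze of Derman et al. (2023) has $n=25$, $\gamma=0.9$ and $\alpha=10^{-5}$, hence $\theta\approx0.002$. With a uniform start it is covered by Thm. 1, although its kernel is sparse. The second half of the theorem shows that, for balls leaving the simplex, the R² value need not solve the convex program.

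## 4 Planning above the critical radius

From now on, $\mu_0$ is uniform. We first measure what greedy policies lose, then show how to recover it.

### 4.1 The loss of greedy policies

Value regularization changes the return at first order in the radius. The suboptimality due to non-monotonicity is of second order (see proof in Appx. B.1).

**Theorem 2 (Greedy loss).** *If $\rho\le1/2$, then every greedy policy satisfies*
$$J^{\max}-J(\pi^{\mathrm g})\le\frac{2\rho^2R}{(1-\gamma)^2}.$$

### 4.2 R² value iteration with handicaps

Acting poorly in a state of high value reduces $\kappa(v)$, and thus the penalty paid in all other states. An optimal policy may exploit this, but it needs to do so in few states.

To search for these states, let $T_*v:=\min_\pi T^\pi v$. By concavity, this minimum is attained at deterministic actions. Given a vector of *handicaps* $\xi\ge0$, define entrywise
$$T_\xi v:=\max\{T^*v-\xi,\ T_*v\}.$$
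This is again a $\bar\gamma$-contraction. The second term ensures that its fixed point is the value of some policy.

> **Algorithm 1: R² value iteration with handicaps**
>
> **Input:** accuracy $\epsilon>0$ and $k:=\lceil\theta^2\rceil-1$.
>
> 1. List all $\xi\in[0,2RH]^{\mathcal S}$ with at most $k$ nonzero entries, each a multiple of $\epsilon/(2H)$.
> 2. For each $\xi$, iterate $v\leftarrow T_\xi v$ from $v=0$ until $\|T_\xi v-v\|_\infty\le\epsilon/(16H)$.
> 3. Keep the pair $(\xi,v)$ with the largest $\langle\mu_0,v\rangle$.
> 4. In each state, bisect between a minimizing action and a maximizing action distribution to obtain $\hat\pi$ with $\|T^{\hat\pi}v-T_\xi v\|_\infty\le\epsilon/(16H)$.
>
> **Return:** $\hat\pi$.

**Theorem 3 (Few non-greedy states).** *Some maximizer $\pi$ of $J$ satisfies $v^\pi(s)=[T^*v^\pi](s)$ in all but at most $k=\lceil\theta^2\rceil-1$ states. Alg. 1 returns a policy with $J(\hat\pi)\ge J^{\max}-\epsilon$ after at most $(1+4nRH^2/\epsilon)^k$ runs of value iteration, each of $O(H\log(2+RH/\epsilon))$ updates.*

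The proof is in Appx. B.2. For $\theta\le1$ we have $k=0$, and Alg. 1 is ordinary R² value iteration. One search dimension is added each time $\theta$ passes $1,\sqrt2,\sqrt3,\dots$

## 5 Hardness of R² MDPs

The preceding results leave three questions. Is logarithmic dependence on $1/\epsilon$ possible slightly above the critical radius? Must the exponent grow like $\theta^2$? Can an efficient method beat greedy policies at large radii? The following theorem settles all three. Recall that the exponential time hypothesis (ETH) excludes algorithms for 3-SAT that are subexponential in the number of variables.

**Theorem 4 (Hardness).** *Fix a rational $\gamma\in(0,1)$. Consider rational instances with uniform $\mu_0$, known rewards in $[-1,1]$ and $\rho\le1/2$.*

*(i) For every fixed $\theta_0>1$, deciding whether $J^{\max}>0$ is NP-hard on instances with $\theta\le\theta_0$. This holds even if $|J^{\max}|\ge2^{-\mathrm{poly}(\mathrm{size})}$ is promised.*

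*(ii) Under ETH, there is no computable $f$ and algorithm that approximates $J^{\max}$ within $\epsilon$ in time $f(k)(\mathrm{size}/\epsilon)^{o(k)}$ on instances with $\theta^2\le k+1$.*

*(iii) There is $\delta_\gamma>0$ such that, for every fixed $\rho_0\in(0,1/2]$, approximating $J^{\max}$ within $\delta_\gamma\rho_0^2$ is NP-hard on instances with $\rho\le\rho_0$.*

*Each statement holds for $s$-rectangular balls, and also for $(s,a)$-rectangular balls with one common radius. In the $s$-rectangular case, deciding whether $\max_\pi J_{\mathcal U}(\pi)>0$ is also NP-hard for $\theta\le\theta_0$.*

The proof is in Appx. C. Its main difficulty lies in (i). When $\theta_0\le\sqrt2$, Thm. 3 leaves a single non-greedy state, so an entire Boolean assignment must be encoded in one action probability. The regularizer contributes a concave parabola in this probability. We build states whose values add up to a convex function that cancels the parabola at exponentially many points, one per assignment. What remains approximately counts the satisfied clauses.

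**Remark 1.** With a common $(s,a)$-radius, known rewards and zero-sum perturbations, $J(\pi)$ is the mean of the nominal value vector minus $\rho$ times its standard deviation across states. Thms. 1–4 therefore also determine the complexity of this criterion.

## 6 Related Work

Derman et al. (2021, 2023) prove optimality of R² greedy policies under monotonicity. Kumar et al. (2022) introduce zero-sum perturbations. They take radii small enough for all kernels to be stochastic, and handle sparsity by restricting perturbations to allowed transitions, which changes the regularizer. Nonnegativity is dropped in the proxy regions of Roy et al. (2017), and in the gradient methods of Kumar et al. (2023) and Zhou et al. (2023). The rank-one kernels in Prop. 1 and their occupancy measures appear in Kumar et al. (2023). Yao et al. (2014) study MDPs with non-stochastic kernels and bound the loss of the derived policies in a true MDP. To our knowledge, the complexity of maximizing the relaxed return itself has not been studied.

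Rectangular ellipsoidal sets of stochastic kernels can be solved in time polynomial in $\log(1/\epsilon)$ at fixed discount (Wiesemann et al., 2013), and Suilen and Pérez (2026) classify the exact problems for polytopes. The NP-hardness results of Wiesemann et al. (2013) and Kitamura et al. (2026) rely on non-rectangularity. Our sets are rectangular and convex, and R² policy evaluation is easy. The hardness in Thm. 4 comes from dropping the simplex constraint, a step meant to make the problem cheaper.

The closest hardness result is that of Bellemare et al. (2019), who reduce set cover to maximizing a signed linear function of the value vector. Our proof of Thm. 4(iii) uses a similar covering idea. Such reductions use many negative weights, which Prop. 2 rules out near the critical radius.

Deviation penalties are known to reward poor actions. Mannor and Tsitsiklis (2011) prove hardness of mean-variance optimization, and Baier et al. (2024) find the penalty level at which the mean absolute deviation has this effect. Both concern the dispersion of trajectory returns. In the special case of Remark 1, our critical radius corresponds to the inequality of Samuelson (1968).

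Thm. 4(i) parallels the hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis, 1991). Its circuit builds on the folding expansion of the square (Yarotsky, 2017); see Hundrieser et al. (2026) for convex networks that approximate quadratics. The clique reduction in (ii) uses the classical lifting to a paraboloid, in the spirit of Knauer et al. (2015).

## 7 Conclusion and future work

We determined the complexity of maximizing the R² return under contraction alone. Greedy policies are optimal up to a critical radius that does not depend on the nominal kernel, and the problem is NP-hard at any constant factor above it. Beyond that point, the exponent of the best approximation scheme is of order $\theta^2$ under ETH, while greedy policies attain the best order of polynomial-time guarantee in the radius unless P = NP.

Our results concern Euclidean balls, and those of Secs. 4–5 use a uniform initial distribution. Other norms should lead to other exponents. It also remains to match the dependence on $\gamma$ in Thms. 2 and 4(iii), and to learn the handicaps of Alg. 1 from samples.

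---

## Appendix A: Below the critical radius

We repeatedly use the following identity, valid for all $Q\in\mathcal Q^\pi$ and $v\in\mathbb R^{\mathcal S}$:
$$\langle\mu_0,v\rangle=\langle d_Q,v-\gamma Qv\rangle.\tag{1}$$

### A.1 Proof of Proposition 1

*(i)* Choose $g\in\mathcal B$ with $\langle g,v^\pi\rangle=\kappa(v^\pi)$. Then $v^\pi=\underline r^\pi+\gamma(P_0^\pi-b^\pi g^\top)v^\pi$, so $v^\pi$ is the value of a model in $\mathcal U$ and $J_{\mathcal U}(\pi)\le J(\pi)$. Since $v^\pi$ is feasible for the convex program, $J(\pi)\le J_{\mathrm{CO}}(\pi)$. Any feasible $v$ satisfies $v-\gamma P^\pi v\le r^\pi$ for all $(P,r)\in\mathcal U$. If $d_{P^\pi}\ge0$, Eq. (1) gives
$$\langle\mu_0,v\rangle\le\langle d_{P^\pi},r^\pi\rangle=\langle\mu_0,v^\pi_{(P,r)}\rangle.$$

*(ii)* The mean value theorem for convex functions gives a subgradient $g\in\mathcal B$ at a point of $[u,v^\pi]$ with $\kappa(v^\pi)-\kappa(u)=\langle g,v^\pi-u\rangle$. Hence
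$$v^\pi-u=(T^\pi v^\pi-T^\pi u)+(T^\pi u-u)=\gamma Q(v^\pi-u)+(T^\pi u-u).$$
Apply Eq. (1) to $v^\pi-u$. ∎

### A.2 Proof of Proposition 2

We may assume $N\ne\emptyset$. Set
$$f:=\mu_0(N),\qquad\nu:=(1-\gamma)\sum_{s\in N}|d(s)|,\qquad D:=(1-\gamma)\|d\|_1>0.$$
As $\mathcal B$ is convex and symmetric, $\sum_sd(s)b^\pi(s)g_s=\alpha\|d\|_1g$ for some $g\in\mathcal B$. The equation defining $d$ becomes
$$d=\mu_0+\gamma(P_0^\pi)^\top d-cDg.$$
We sum it over $N$, using $\sum_sd(s)P_0^\pi(N|s)\ge\sum_{s\in N}d(s)$. We also sum it over $\mathcal S$, using $(1-\gamma)\langle d,\mathbb 1\rangle=D-2\nu$. This yields
$$cD\langle g,\mathbb 1_N\rangle\ge f+\nu,\qquad cD\langle g,\mathbb 1\rangle=1+2\nu-D.$$
Let $p:=(f+\nu)/(1+2\nu)\in(0,1]$. Subtracting $p$ times the second relation from the first gives $cD\langle g,\mathbb 1_N-p\mathbb 1\rangle\ge pD$, so
$$p\le c\,\kappa(\mathbb 1_N-p\mathbb 1).\tag{2}$$
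The right side is at most $\rho\max\{p,1-p\}$, which forces $p<1/2$. Since $1-2p=(1-2f)/(1+2\nu)$, we get $f\le p$, with strict inequality if $\nu>0$.

*(i)* Suppose $\nu>0$. The map $t\mapsto t-c\kappa(\mathbb 1_N-t\mathbb 1)$ is strictly increasing because $c\kappa(\mathbb 1)\le\rho<1$. Eq. (2), the triangle inequality and $c\le c_*$ then give the contradiction
$$f<c\kappa(\mathbb 1_N-f\mathbb 1)\le\sum_{s\in N}c\kappa(e_s-\mu_0(s)\mathbb 1)\le f.$$

*(ii)* Here $f=|N|/n$ and $\|\mathbb 1_N-p\mathbb 1\|^2=n\big(f(1-2p)+p^2\big)$. Squaring Eq. (2) gives
$$(1-\rho^2)p^2\le\rho^2f(1-2p).\tag{3}$$
As $f\le p$, we obtain $(1-\rho^2)f\le\rho^2(1-2f)$. Thus $f\le\rho^2/(1+\rho^2)$ and $|N|<n\rho^2=\theta^2$.

Next, multiply Eq. (3) by $(1+2\nu)^2$ and use $(f+\nu)^2\ge4f\nu$. This gives $4(1-\rho^2)\nu\le\rho^2(1+2\nu)$. For $\rho\le1/2$, it follows that $\nu\le\rho^2/(4-6\rho^2)\le\rho^2/2$. ∎

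### A.3 Proof of Theorem 1

If $c\le c_*$, all occupancy measures are nonnegative by Prop. 2(i). Prop. 1(i) then gives $J_{\mathcal U}\le J\le J_{\mathrm{CO}}\le J_{\mathcal U}$. For any $\pi$, Prop. 1(ii) with $u=v^*$ gives
$$J(\pi)-J(\pi^{\mathrm g})=\langle d_Q,T^\pi v^*-v^*\rangle,\tag{4}$$
which is nonpositive since $T^\pi v^*\le v^*$.

Now let $c>c_*$, and let $x$ attain the minimum defining $c_*$. Let all transitions lead to one state other than $x$. Give $x$ two actions, with rewards $1$ and $0$, and give every other state one action with reward $0$. Rewards are known.

The greedy policy takes the reward $1$. Its value is $e_x+z\mathbb 1$, where $z+c\kappa(e_x+z\mathbb 1)=0$. The left side increases strictly with $z$ and is positive at $z=-\mu_0(x)$. Therefore $J(\pi^{\mathrm g})=\mu_0(x)+z<0$. The policy that takes the reward $0$ has value zero, so $J^{\max}\ge0$. Finally, $v=0$ is feasible for the convex program of $\pi^{\mathrm g}$, so $J_{\mathrm{CO}}(\pi^{\mathrm g})\ge0$. ∎

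## Appendix B: Planning above the critical radius

All operators $T^\pi$ and $T^*$ preserve the set $\{\|v\|_\infty\le RH\}$, which thus contains their fixed points.

### B.1 Proof of Theorem 2

Eq. (4) holds at every radius, and the entries of $T^\pi v^*-v^*$ lie in $[-2RH,0]$. By Prop. 2(ii), its right side is at most $2RH\cdot\rho^2/(2(1-\gamma))$. We conclude with $H\le2/(1-\gamma)$. ∎

### B.2 Proof of Theorem 3

*Structure.* For $\delta>0$, replace $\kappa$ by $\kappa_\delta:=(\kappa^2+\delta^2)^{1/2}$ in the operators. This function is smooth and convex, with gradients in $\mathcal B$. The operators remain $\bar\gamma$-contractions and concave in the policy, and the proof of Prop. 1(ii) still applies. Their fixed points are jointly continuous in $\pi$ and $\delta\ge0$.

Let $\pi$ maximize the smoothed return, let $v$ be its value, and let $d$ be the occupancy measure of $P_0^\pi-b^\pi\nabla\kappa_\delta(v)^\top\in\mathcal Q^\pi$. Suppose that $\pi_s$ does not maximize the update of $v$ at $s$. Define $\pi_t$ by moving $\pi_s$ a fraction $t\in(0,1]$ of the way to a maximizer. By concavity, $T^{\pi_t}v-v$ is a positive multiple of $e_s$.

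Apply Prop. 1(ii) to $\pi_t$ with $u=v$, and call the resulting occupancy measure $d_t$. Optimality of $\pi$ implies $d_t(s)\le0$. As $t\to0$, the segment $[v,v^{\pi_t}]$ shrinks to $v$, so $d_t\to d$ and $d(s)\le0$. By Prop. 2(ii), there are at most $k$ such states $s$.

Now let $\delta\to0$ along a sequence on which this set of states is constant and the policies converge. By continuity, the limit $\pi$ maximizes $J$ and satisfies $v^\pi=T^*v^\pi$ outside that set.

*Algorithm.* The vector $\xi^\circ:=T^*v^\pi-v^\pi$ lies in $[0,2RH]^{\mathcal S}$ and has at most $k$ nonzero entries. Since $T_*v^\pi\le v^\pi$, the fixed point of $T_{\xi^\circ}$ is $v^\pi$. By contraction, the fixed point of $T_\xi$ is $H$-Lipschitz in $\xi$ for the supremum norm. Rounding $\xi^\circ$ down thus gives a listed vector whose fixed point is within $\epsilon/2$ of $v^\pi$.

Step 2 finds each fixed point within $\epsilon/16$, so the retained pair satisfies $\langle\mu_0,v\rangle\ge J^{\max}-9\epsilon/16$. Step 4 succeeds by the intermediate value theorem, as $T_*v\le T_\xi v\le T^*v$. It ensures $\|T^{\hat\pi}v-v\|_\infty\le\epsilon/(8H)$, hence $\|v^{\hat\pi}-v\|_\infty\le\epsilon/8$ and $J(\hat\pi)\ge J^{\max}-\epsilon$.

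Each nonzero handicap has $n$ possible positions and at most $4RH^2/\epsilon$ possible values, which bounds the number of runs. The number of updates follows from contraction. ∎

## Appendix C: Hardness of R² MDPs

We first turn an ordinary MDP into an R² MDP with an explicit return. We then embed convex circuits in ordinary MDPs, and finally give the three reductions. Returns are positively homogeneous in the rewards, so we may rescale rewards to $[-1,1]$ at the end.

### C.1 Padding an ordinary MDP

Take an ordinary MDP, called the *core*, with $n_0$ states and values $u^\pi$. Let $Z$ and $\vartheta>0$ be rational, and let $m\ge\max\{n_0,8\vartheta^2\}$ be an integer. Add $m$ absorbing *padding states*, each with one action and reward $0$, so that $n=n_0+m$. Extend $u^\pi$ by zero on them. We consider two versions:

- **(a)** $\mathcal W$ is the set of padding states, and $\sigma:=1/m$.
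- **(b)** $\mathcal W=\mathcal S$, and $\sigma:=-1/n$.

In the states of $\mathcal W$, add $(1-\gamma)Z/|\mathcal W|$ to all rewards and give each action the transition radius for which $c=\vartheta/|\mathcal W|$. All other radii are zero. Version (a) consists of $s$-rectangular balls, because its uncertain states have one action. Version (b) is $(s,a)$-rectangular with a common radius. In both,
$$\theta\le\vartheta(1+n_0/m),\qquad\rho\le\vartheta\sqrt{2/m}\le1/2.\tag{5}$$
Writing $\Sigma:=\langle u,\mathbb 1\rangle$, define
$$F(u):=Z+\Sigma-\vartheta\sqrt{\|u\|^2+\sigma\Sigma^2}.$$

**Lemma 1.** *For every $\pi$, $J(\pi)=\lambda_\pi F(u^\pi)/n$ for some $\lambda_\pi\in[2/3,2]$. In version (a), $J_{\mathcal U}(\pi)>0$ if and only if $J(\pi)>0$.*

*Proof.* Write $u=u^\pi$. Since $P_0^\pi\mathbb 1_{\mathcal W}=\mathbb 1_{\mathcal W}$, we have $v^\pi=u+z\mathbb 1_{\mathcal W}$, where $z$ is the root of
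$$\varphi(z):=z-Z/|\mathcal W|+c\kappa(u+z\mathbb 1_{\mathcal W}).$$
The difference quotients of $\varphi$ lie in $[1/2,3/2]$. At $z_0:=-\Sigma/|\mathcal W|$, the vector $u+z_0\mathbb 1_{\mathcal W}$ has zero sum. Both choices of $\kappa$ thus equal its norm $(\|u\|^2+\sigma\Sigma^2)^{1/2}$, and $\varphi(z_0)=-F(u)/|\mathcal W|$. The first claim follows from $nJ(\pi)=|\mathcal W|(z-z_0)$.

For the second claim, recall that $J_{\mathcal U}\le J$, and suppose $J(\pi)>0\ge J_{\mathcal U}(\pi)$. The nominal return $(Z+\Sigma)/n$ is positive, so by continuity some model in $\mathcal U$ has return zero. Its value $v$ equals $u$ on the core. Let $t:=\|v\|$. The padding entries $z_i$ of $v$ satisfy $\sum_iz_i=-\Sigma$ and, by their Bellman equations, $|z_i-Z/m|\le ct$. Averaging gives $a:=(Z+\Sigma)/m\le ct$.

Since $F(u)>0$, we have $a>0$ and $\|u\|^2+\Sigma^2/m<a^2/c^2$. Therefore
$$t^2=\|u\|^2+\frac{\Sigma^2}m+\sum_i\Big(z_i-\frac Zm\Big)^2-ma^2<\frac{a^2}{c^2}+mc^2t^2-ma^2.$$
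As $mc^2\le\rho^2<1$, this yields $ct<a$, a contradiction. ∎

### C.2 Embedding convex circuits

A *circuit* with input $x\in\mathbb R^k$ is a sequence of *gates*. Each gate $G(x)$ is the maximum of finitely many rational terms
$$w_0+\sum_{i=1}^kw_ix_i+\sum_{G'\text{ before }G}p_{G'}G'(x),$$
where $w_1,\dots,w_k\ge0$, $p_{G'}\ge0$ and $\sum_{G'}p_{G'}\le\gamma/2$. The *total* $\Phi(x)$ is the sum of all gates. We must work with the total, rather than an output gate, because every state contributes to the return.

Fix $k\ge1$ and $\theta_0>\sqrt k$, and choose a rational $\vartheta\in(\sqrt k,\theta_0)$. Choose finitely many rational *anchor values* with sum $-k$ and sum of squares $\vartheta^2-k$. To obtain them, take $j$ copies of $-k/j$ with $k^2/j<\vartheta^2-k$, and add four pairs of opposite numbers given by Lagrange's four-square theorem.

For a circuit with $\Gamma$ gates, the core will have one state per input, gate and anchor value, and a sink. Take $m=Cn_0$, with $C$ depending only on $(k,\theta_0)$. For $C$ large enough, the padding of Appx. C.1 applies, Eq. (5) gives $\theta\le\theta_0$, and
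$$\beta:=\vartheta^{-2}-\sigma$$
lies in a compact subinterval of $(0,1/k)$ that does not depend on $\Gamma$. Thus
$$q(x):=\tfrac12\big(\|x\|^2-\beta\langle x,\mathbb 1\rangle^2\big)$$
is positive definite. Note that $q$ depends on the circuit only through $\Gamma$, so the coefficients of the circuit may be chosen after $q$.

**Lemma 2.** *Let $\Psi:=\Phi-q-h$, with $h$ rational and affine. Let the integer $X\ge2$ bound $\Gamma$ and the magnitudes of all coefficients of the circuit and of $h$. Suppose that, for a given rational $\delta\in(0,1]$, either $\max_{[-X,X]^k}\Psi\ge\delta$ or $\Psi\le-\delta$ everywhere.*

*Then one can construct in polynomial time an instance of either version, with $\theta\le\theta_0$ and rewards in $[-1,1]$, such that $J^{\max}\ge\epsilon$ in the first case and $J^{\max}\le-\epsilon$ in the second. Here $1/\epsilon$ is polynomial in $X/\delta$. Both polynomials have absolute degree, and coefficients depending only on $(k,\theta_0,\gamma)$.*

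*Proof.* Solve a linear system for $t\in\mathbb Q^k$ with $\nabla q(t)=\nabla h$. Then $q(x)+h(x)=q(x+t)+h_0$, where $h_0:=h(0)-q(t)$. For a small rational $\eta>0$, define the core as follows.

- The sink is absorbing, with reward $0$.
- Each anchor state receives its anchor value and moves to the sink.
- Input state $i$ has two actions, with rewards $1+\eta(t_i\pm X)$, both leading to the sink.
- Each gate state has one action per term. This action has reward $\eta^2w_0-\eta\sum_{i=1}^kw_i(1+\eta t_i)$. It moves to input $i$ with probability $\eta w_i/\gamma$, to gate $G'$ with probability $p_{G'}/\gamma$, and otherwise to the sink.

These probabilities are valid when $\eta\le\gamma/(2kX)$. The policy at the inputs selects an arbitrary $x\in[-X,X]^k$ through $u^\pi(i)=1+\eta(t_i+x_i)$. The action value of a term is then
$$\eta^2\Big(w_0+\sum_{i=1}^kw_ix_i\Big)+\sum_{G'}p_{G'}u^\pi(G').$$
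By induction, $u^\pi(G)\le\eta^2G(x)$ for all gates, with equality throughout when maximizing terms are chosen.

Below, $O(\cdot)$ hides factors $C'X^{C''}$, with $C''$ absolute and $C'$ depending on $(k,\theta_0,\gamma)$. All estimates are uniform in $\pi$, and hold once $\eta$ is below the reciprocal of such a factor. As $\sum_{G'}p_{G'}\le1/2$, we have $|u^\pi(G)|=O(\eta^2)$. Set $y:=x+t$ and $Y:=\sum_iy_i$. The choice of anchors gives
$$\Sigma=\eta Y+\sum_Gu^\pi(G),$$
$$\|u^\pi\|^2+\sigma\Sigma^2=\vartheta^2+2\eta Y+\eta^2(\|y\|^2+\sigma Y^2)+O(\eta^3).$$
The expansion $\vartheta\sqrt{\vartheta^2+e}=\vartheta^2+e/2-e^2/(8\vartheta^2)+O(|e|^3)$ then yields
$$\vartheta\sqrt{\|u^\pi\|^2+\sigma\Sigma^2}=\vartheta^2+\eta Y+\eta^2q(y)+O(\eta^3).$$
The terms $\eta Y$ cancel in $F$. Taking $Z:=\vartheta^2-\eta^2h_0$, we obtain
$$\max_\pi F(u^\pi)=\eta^2\max_{x\in[-X,X]^k}\Psi(x)+O(\eta^3).$$
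Choose $\eta$ as $\delta$ divided by a large enough factor of the hidden form, so that the error is at most $\eta^2\delta/2$. By Lemma 1, $J^{\max}$ has the required sign and magnitude at least $\eta^2\delta/(3n)$. The rewards are $O(1)$, and rescaling them completes the proof. ∎

### C.3 Proof of Theorem 4(i)

We reduce from 3-SAT, using $k=1$. Take a formula with $\ell\ge1$ clauses and $L\ge1$ variables, indexed by $0,\dots,L-1$. Set
$$M:=\lceil8(L+\ell)/\gamma\rceil,\qquad\omega:=\frac2M,\qquad K:=\frac{1+\omega}{2M(1-\omega)},\qquad\chi:=\frac{KM^{-2L}}\ell.$$
Note that $K\le\omega$. For $x\in\mathbb R$, define $y_0:=x$ and $y_{i+1}:=M(|y_i|-1)$ for $i<L$. We assign the number $y_i$ to the positive literal of variable $i$, and $-y_i$ to its negation. Let $\Lambda_j(x)$ be the largest number assigned to a literal of clause $j$, and define
$$\psi(x):=\sum_{j=1}^\ell\Lambda_j(x)-\ell y_L^2.$$

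*Step 1: $\psi$ detects satisfiability.* Given a satisfying assignment, set $y_L=0$ and, going backwards, $y_i=\pm(1+y_{i+1}/M)$, with the sign given by the assignment. This sequence obeys the recursion, and $|y_i|\in[1-2/M,1+2/M]$ for $i<L$. Hence $x=y_0\in[-2,2]$ and $\psi(x)\ge\ell(1-2/M)\ge\ell-1/4$.

Suppose instead that the formula is unsatisfiable, and let $x\in\mathbb R$. Reading the signs of the $y_i$ as an assignment shows that some $\Lambda_j(x)\le0$. If $|y_L|\le2$, backward induction gives $|y_i|\le1+2/M$ for $i<L$, so $\psi(x)\le(\ell-1)(1+2/M)\le\ell-3/4$. If $|y_L|>2$, it gives $|y_i|\le|y_L|$, so $\psi(x)\le\ell(|y_L|-y_L^2)<0$.

*Step 2: the circuit.* Define the gates $A_0:=x$, $B_0:=0$ and, for $i<L$,
$$A_{i+1}:=\omega\max\{A_i,B_i\}-M^{-2i-1},\qquad B_{i+1}:=\frac\omega2(A_i+B_i).$$
Write $D_i:=A_i-B_i$ and $S_i:=A_i+B_i$. Then $D_{i+1}=|D_i|/M-M^{-2i-1}$, and therefore
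$$D_i=M^{-2i}y_i,\qquad S_0=D_0,\qquad S_{i+1}=\omega S_i+D_{i+1}.\tag{6}$$
Add one gate equal to $\frac{\omega(1+\omega)}{1-\omega}S_L$ and, for each clause $j$, one gate equal to
$$\frac\omega\ell\sum_{i=0}^LS_i+\chi\Lambda_j.$$
A clause gate has one term per literal, in which we write $\pm\chi y_i=\pm\chi M^{2i}(A_i-B_i)$. Its weights are nonnegative because $\chi M^{2i}\le K/\ell\le\omega/\ell$. In every term of the circuit, the gate weights sum to at most $2(L+1)\omega\le\gamma/2$. The circuit is thus valid, with $\Gamma=2L+\ell+3$.

*Step 3: the total.* By Eq. (6), $(1-\omega)\sum_{i=0}^LS_i+\omega S_L=\sum_{i=0}^LD_i$. Hence
$$\Phi=(1+\omega)\Big(\sum_{i=0}^LS_i+\frac\omega{1-\omega}S_L\Big)+\chi\sum_j\Lambda_j=2MK\sum_{i=0}^LD_i+\chi\sum_j\Lambda_j.$$
Multiply the identity $y_i^2=(1+y_{i+1}/M)^2$ by $M^{-2i}$ and sum over $i<L$. The squares telescope:
$$x^2=\sum_{i<L}M^{-2i}+2M\sum_{i=1}^LD_i+M^{-2L}y_L^2.$$
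Combining the last two displays gives
$$\Phi(x)=Kx^2+2MKx-K\sum_{i<L}M^{-2i}+\chi\psi(x).$$

*Step 4: embedding.* Here $q(x)=(1-\beta)x^2/2$. Multiply all constants and input weights of the circuit by $\lambda:=(1-\beta)/(2K)$. This multiplies every gate by $\lambda$ and leaves the gate weights unchanged. For a suitable affine $h$, the scaled circuit has
$$\Psi=\lambda\chi\,(\psi-\ell+1/2).$$
By Step 1, Lemma 2 applies with $\delta=\lambda\chi/4$. All numbers have polynomial bit length, which proves (i). The claim on $J_{\mathcal U}$ follows from the second part of Lemma 1. ∎

### C.4 Proof of Theorem 4(ii)

Under ETH, no algorithm decides whether a graph on $V$ vertices has a $k$-clique in time $f(k)V^{o(k)}$, for any computable $f$ (Chen et al., 2006). Take $k\ge2$, $\theta_0=\sqrt{k+1}$, and a loopless graph on $\{1,\dots,V\}$ with at least one edge. Let $E\subset\mathbb Z^2$ contain both orientations of each edge.

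Since $\langle x,\mathbb 1\rangle^2=k\|x\|^2-\sum_{i<j}(x_i-x_j)^2$, we have $q(x)=\sum_{i<j}q_2(x_i,x_j)$, where
$$q_2(y):=\frac\beta2(y_1-y_2)^2+\zeta\|y\|^2,\qquad\zeta:=\frac{1-\beta k}{2(k-1)}>0.$$
For each $i<j$, write $x_{ij}:=(x_i,x_j)$ and define the gate
$$G_{ij}(x):=\max_{e\in E}\big\{\langle\nabla q_2(e),x_{ij}\rangle-q_2(e)+V(x_i+x_j)\big\}.$$
Its input weights are nonnegative, as both entries of $\nabla q_2(e)$ are at least $-V$. From $\langle\nabla q_2(e),y\rangle-q_2(e)=q_2(y)-q_2(y-e)$, we get
$$\Phi(x)-q(x)-V(k-1)\langle x,\mathbb 1\rangle=-\sum_{i<j}\min_{e\in E}q_2(x_{ij}-e).$$
The right side is zero when $x$ lists a clique. If every $x_{ij}$ is at distance less than $1/2$ from $E$, rounding $x$ produces a clique. Without a clique, the right side is therefore at most $-\zeta/4$ everywhere.

After adding the constant $\zeta/8$, Lemma 2 applies with $\delta=\zeta/8$, which is bounded below by a function of $k$. The size of the instance, its construction time and $1/\epsilon$ are all at most $f_1(k)V^{O(1)}$ for a computable $f_1$. Approximating $J^{\max}$ within $\epsilon/2$ decides the clique problem, which proves (ii). ∎

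### C.5 Proof of Theorem 4(iii)

We use the following consequence of the PCP theorem (Arora et al., 1998; Alimonti and Kann, 2000). There is a rational $\delta_0\in(0,1)$ such that, given a graph of maximum degree $3$ on $V$ vertices and an integer $\tau_0\in[0,V]$, it is NP-hard to distinguish $\tau\le\tau_0$ from $\tau\ge\tau_0+\delta_0V$. Here $\tau$ is the minimum size of a vertex cover. By adding isolated vertices and decreasing $\delta_0$, we may assume that $2V$ is a perfect square. Let $E$ be the set of undirected edges.

The core has a sink and $V$ anchor states of value $-1$. Each vertex $i$ has a state with two actions, of rewards $1$ and $1+\eta$, both leading to the sink. Its value is $1+\eta x_i$, where the policy selects $x_i\in[0,1]$. Each edge $e=\{i,j\}$ has a state with two actions of reward $-\gamma$, leading to $i$ and to $j$. Thus $0\le u^\pi(e)\le\gamma\eta\max\{x_i,x_j\}$, and the upper bound is attainable.

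We may assume that $\rho_0$ is rational, by decreasing it by a factor of at most $2$. Take $\vartheta:=(1+\gamma)\sqrt{2V}$ and $m:=\lceil16V/\rho_0^2\rceil$. Then $m\ge\max\{n_0,8\vartheta^2\}$, and Eq. (5) gives $\rho\le\rho_0$. For small $\eta$, with absolute constants in $O(\cdot)$,
$$\Sigma=\eta\sum_ix_i+\sum_eu^\pi(e),\qquad\|u^\pi\|^2+\sigma\Sigma^2=2V+2\eta\sum_ix_i+O(\eta^2V).$$
Expanding the square root gives
$$F(u^\pi)=Z-2(1+\gamma)V+\sum_eu^\pi(e)-\gamma\eta\sum_ix_i+O(\eta^2V).$$

The convex function $\sum_{\{i,j\}\in E}\max\{x_i,x_j\}-\sum_ix_i$ attains its maximum over $[0,1]^V$ at the indicator of a vertex set. Adding an endpoint of an uncovered edge never decreases it, so the maximum is $|E|-\tau$. With $Z:=2(1+\gamma)V-\gamma\eta(|E|-\tau_0-\delta_0V/2)$, we obtain
$$\max_\pi F(u^\pi)=\gamma\eta(\tau_0-\tau+\delta_0V/2)+O(\eta^2V).$$
Let $\eta$ be a small enough constant multiple of $\gamma\delta_0$. This maximum is then at least $\gamma\eta\delta_0V/4$ in the first case, and at most $-\gamma\eta\delta_0V/4$ in the second. We have $n\le2m\le34V/\rho_0^2$, and the rewards are bounded by an absolute constant. By Lemma 1, after rescaling, the two cases differ in $J^{\max}$ by at least a positive multiple of $\gamma^2\delta_0^2\rho_0^2$. This proves (iii). ∎
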